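# How Large Can the Set of Best Multilinear Rank Approximations of a Tensor Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best approximations of multilinear rank at most $(p,q,r)$ of a real third order tensor may form a continuum. We compare its dimension with the dimension $N$ of the product of Grassmann manifolds on which the problem is posed. For a matrix the dimension is at most $N/2$, whereas for a tensor the Hessian at a solution can have nullity $2N/3$. We show that, for fixed ranks, the dimension is nevertheless at most $N/2+O(\log N)$, and that the logarithm is needed for ranks $(p,p,1)$. For rank $(1,1,1)$ the largest possible dimension is found exactly for every $N$, in terms of the Hurwitz–Radon function. It is also found for every individual format whose smallest dimension is at most 9. At a solution of rank exactly $(p,q,r)$, a Hessian nullity above these bounds forces at least square root sensitivity to perturbations.

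**Key words.** tensor, multilinear rank, best approximation, nonuniqueness, singular Hessian, Grassmann manifold, Hurwitz–Radon function, perturbation theory

**AMS subject classifications.** 15A69, 65F99, 11E25, 14P10, 47A55

## 1. Introduction

Let $\mathcal A\in\mathbb R^{l\times m\times n}$ be nonzero, and let $\Sigma$ be the set of solutions of

$$\min_{\operatorname{rank}(\mathcal B)\le(p,q,r)}\|\mathcal A-\mathcal B\|, \tag{1.1}$$

with the multilinear rank and the Frobenius norm. The problem is equivalent to a maximization over a product of three Grassmann manifolds [3, 4], of dimension

$$N=p(l-p)+q(m-q)+r(n-r).$$

Eldén and Savas [4] developed a perturbation theory for (1.1) when the Hessian is definite. They also exhibited two kinds of degeneracy. A closed gap gives a continuum of solutions, as for a matrix with a multiple singular value [4, Corollary 4.5]. But the Hessian can also be singular at an isolated solution, which they compared to a Jordan block [4, section 5.2]. For matrices only the first kind occurs. This raises a question: *how many flat directions of the Hessian can come from actual nonuniqueness?* In other words, how large can $\dim\Sigma$ be?

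Earlier work treats the two ends of the range. For almost every tensor $\Sigma$ is a point [7], and the rank-one stationary points are nondegenerate [9]. At the other end, Stegeman and Comon [16] gave a condition for infinitely many best rank-one approximations. Li, Nakatsukasa, Soma, and Uschmajew [12] showed that the existence of *orthogonal tensors* is equivalent to the Hurwitz problem on sums of squares. In rank $(1,1,1)$, with $l\ge m\ge n$, these tensors attain the elementary bound $\dim\Sigma\le m+n-2$, which is $2N/3$ for cubic formats. Lower bounds on the number of best approximations of certain extremal tensors are given in [1]. We know of no earlier work on the largest value of $\dim\Sigma$ outside the orthogonal case.

We prove that for all ranks

$$\dim\Sigma\le \tfrac12N+C(p,q,r)\log(N+2).$$

For rank $(1,1,1)$ we show that the maximum of $\dim\Sigma$ over all tensors with a given $N$ is exactly

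$$\Delta(N)=\max_{j\ge1}\ \min\{\,j+\rho(j)-2,\ N+1-j\,\}, \tag{1.2}$$

where $\rho$ is the Hurwitz–Radon function. For this rank we also find the maximum in each format with $\min(l,m,n)\le9$. The obstruction is of fourth order and cannot be seen in the Hessian.

The methods build on the geometry of quadratic maps between spheres, due to Wood [17], Lam [11], and Yiu [18]; a related Hurwitz–Radon bound for foliations is due to Ferus [5]. We need two extensions of that theory. One concerns maps that touch the target sphere only along a subset (Lemma 4.1). The other concerns maps into the null cone of an indefinite form (Lemma 4.6).

Section 2 fixes the notation, and section 3 derives the fourth order conditions. In section 4 we treat the matrix case, the rank-$(1,1,1)$ case, and the general case. Section 5 gives the consequences for perturbation theory, and section 6 concludes. Two longer proofs are placed in appendices.

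## 2. Notation and background

**2.1. The solution set.** We follow [4]. Thus $(U,V,W)\cdot\mathcal A$ is multilinear multiplication, $\mathcal A\cdot(X,Y,Z)=(X^T,Y^T,Z^T)\cdot\mathcal A$, and subscripts, as in $(U)_1\cdot\mathcal A$, select modes. The elements of $\Sigma$ are the tensors

$$\mathcal B=(X,Y,Z)\cdot\mathcal F,\qquad \mathcal F=\mathcal A\cdot(X,Y,Z),$$

where $X,Y,Z$ have $p,q,r$ orthonormal columns and maximize $\Phi=\frac12\|\mathcal A\cdot(X,Y,Z)\|^2$ globally. Replacing some of $X,Y,Z$ by orthonormal bases of their complements gives the blocks

$$\mathcal F_\perp^x=\mathcal A\cdot(X_\perp,Y,Z),\quad \mathcal F_\perp^{xy}=\mathcal A\cdot(X_\perp,Y_\perp,Z),\quad \mathcal F_\perp^{xyz}=\mathcal A\cdot(X_\perp,Y_\perp,Z_\perp),$$

and so on.

We say that $\mathcal B$ has *full rank* if its rank is exactly $(p,q,r)$. Near such a tensor the three subspaces are Lipschitz functions of the tensor, and $\Sigma$ can be identified with the set of maximizers of $\Phi$. The set $\Sigma$ is semialgebraic, and dimension is meant in that sense [2].

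**2.2. Normed bilinear maps.** A bilinear map $\psi:\mathbb R^a\times\mathbb R^b\to\mathbb R^c$ is *normed* if $\|\psi(v,w)\|=\|v\|\,\|w\|$. If one exists, the triple $[a,b,c]$ is *admissible*.

For $j=2^{4s+i}k$, with $k$ odd and $0\le i\le3$, put $\rho(j)=8s+2^i$. Then $\rho(j)\le2\log_2j+2$, and $\rho(j)\ge2\log_2 j$ when $j$ is a power of two. We use two classical theorems; see [8, 15].

- (Hurwitz–Radon) The triple $[a,j,j]$ is admissible if and only if $a\le\rho(j)$.
- (Hopf–Stiefel) If $[a,b,c]$ is admissible, then $\binom ci$ is even for $c-b<i<a$.

Write $A(z)=\sum_kz_k\mathcal A(:,:,k)$. For $a\le\rho(j)$ there is thus a $j\times j\times a$ tensor with $A(z)$ orthogonal for every unit vector $z$. We call it a *Hurwitz–Radon tensor*.

A quadratic map and its symmetric bilinear map are denoted by the same letter, so that $\phi(u)=\phi(u,u)$, and we put $\phi_u=\phi(u,\cdot)$. The following observation goes back to Flanders [6].

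**Lemma 2.1.** *If $L_0$ has maximal rank in a real linear space of linear maps, then every $L$ in the space maps $\ker L_0$ into $\operatorname{range}L_0$.*

*Proof.* Otherwise $L_0+\epsilon L$ has larger rank for small $\epsilon\ne0$. ∎

## 3. Optimality conditions of higher order

**3.1. Expansion in local coordinates.** Let $\mathcal B\in\Sigma$ have full rank. For $\tau=(D_x,D_y,D_z)\in\mathbb R^N$, let $\mathcal B(\tau)$ be the orthogonal projection of $\mathcal A$ on the tensor product of the ranges of $X+X_\perp D_x$, $Y+Y_\perp D_y$, and $Z+Z_\perp D_z$. Put

$$g(\tau)=\|\mathcal A-\mathcal B(\tau)\|^2-\|\mathcal A-\mathcal B\|^2\ \ge0 .$$

Multiplying $\mathcal A$ by these three matrices gives $\mathcal G=\mathcal F+\mathcal G_1+\mathcal G_2+\mathcal G_3$, where

$$\begin{aligned}
\mathcal G_1&=\mathcal F^x_\perp\cdot(D_x)_1+\mathcal F^y_\perp\cdot(D_y)_2+\mathcal F^z_\perp\cdot(D_z)_3,\\
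\mathcal G_2&=\mathcal F^{xy}_\perp\cdot(D_x,D_y)_{1,2}+\mathcal F^{xz}_\perp\cdot(D_x,D_z)_{1,3}+\mathcal F^{yz}_\perp\cdot(D_y,D_z)_{2,3},\\
\mathcal G_3&=\mathcal F^{xyz}_\perp\cdot(D_x,D_y,D_z).
\end{aligned}$$

Hence

$$g=\|\mathcal F\|^2-\big\langle\mathcal G,\big((I+D_x^TD_x)^{-1},(I+D_y^TD_y)^{-1},(I+D_z^TD_z)^{-1}\big)\cdot\mathcal G\big\rangle .$$

Define $\mathcal P_x=(D_x^TD_x)_1\cdot\mathcal F$, and $\mathcal P_y,\mathcal P_z$ analogously. Set

$$\mathcal P=\mathcal P_x+\mathcal P_y+\mathcal P_z,\qquad \mathcal R=\mathcal G_2-\mathcal P,\qquad e=\langle\mathcal P_x,\mathcal P_y\rangle+\langle\mathcal P_x,\mathcal P_z\rangle+\langle\mathcal P_y,\mathcal P_z\rangle .$$

The terms of $e$ are squared norms; for example, $\langle\mathcal P_x,\mathcal P_y\rangle=\|(D_x,D_y)_{1,2}\cdot\mathcal F\|^2$. Since $\mathcal F$ has full rank,

$$\langle\mathcal F,\mathcal P\rangle=\|(D_x)_1\cdot\mathcal F\|^2+\|(D_y)_2\cdot\mathcal F\|^2+\|(D_z)_3\cdot\mathcal F\|^2>0\qquad(\tau\ne0). \tag{3.1}$$

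The linear part of $g$ vanishes. Expanding the inverses, we find the next three homogeneous parts:

$$g_2=\langle\mathcal F,\mathcal P\rangle-\|\mathcal G_1\|^2-2\langle\mathcal F,\mathcal G_2\rangle, \tag{3.2}$$

$$g_3=-2\langle\mathcal F,\mathcal G_3\rangle-2\langle\mathcal G_1,\mathcal R\rangle, \tag{3.3}$$

$$g_4=e-\|\mathcal R\|^2\qquad\text{at every }\tau\text{ with }\mathcal G_1(\tau)=0. \tag{3.4}$$

We write $g_2(\tau)=\langle\tau,H\tau\rangle$. The positive semidefinite operator $H$ is the negative of the Grassmann Hessian $\widehat{\mathbf H}$ of [4].

**3.2. Conditions along a family of solutions.** For $\tau=(D_x,D_y,D_z)$ put $\tau^\flat=(D_x,-D_y,0)$. Let $T$ be the tangent space at $0$ of a smooth manifold contained in $\{g=0\}$, and let

$$T_0=\{\tau\in T:\ \mathcal G_1(\tau)=\mathcal G_1(\tau^\flat)=0\}.$$

The codimension of $T_0$ in $T$ is at most $2pqr$.

**Proposition 3.1.** *We have $T\subset\ker H$, and $e(\tau)>0$ for nonzero $\tau\in T_0$. There is a quadratic map $\beta:T_0\to\operatorname{range}H$ such that, on $T_0$,*

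$$e(\tau)=\|\beta(\tau)\|^2+\|\mathcal R(\tau)\|^2,\qquad \langle\beta(\tau),H^{1/2}\tau^\flat\rangle=0. \tag{3.5}$$

*Proof.* For $\tau\in T$ take a curve $\theta\tau+\theta^2\sigma+O(\theta^3)$ in the manifold. Both $g$ and $\nabla g$ vanish along it. The coefficients of $\theta$ and $\theta^2$ in $\nabla g$ give

$$H\tau=0,\qquad 2H\sigma=-\nabla g_3(\tau).$$

The coefficient of $\theta^4$ in $g$ then gives $g_4(\tau)=\langle\sigma,H\sigma\rangle$. Put

$$\beta(\tau)=H^{1/2}\sigma=-\tfrac12(H^+)^{1/2}\nabla g_3(\tau),$$

where $H^+$ is the pseudoinverse. The first identity in (3.5) follows from (3.4).

For $\tau\in T_0$, along the line $\tau+\theta\tau^\flat$ we have $\mathcal G_1=0$ and $\mathcal G_3=(1-\theta^2)\mathcal G_3(\tau)$. By (3.3), $\langle\nabla g_3(\tau),\tau^\flat\rangle=0$. This is the second identity.

Finally, suppose $\tau\in T_0$ and $e(\tau)=0$. Then $(D_x,D_y)_{1,2}\cdot\mathcal F$ and its two analogues vanish, so $\langle\mathcal F,\mathcal G_2\rangle=0$. Now (3.2) gives $0=g_2(\tau)=\langle\mathcal F,\mathcal P\rangle$, and $\tau=0$ by (3.1). ∎

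**3.3. Which Hessians occur.** In rank $(1,1,1)$ we scale so that $\mathcal F=1$. Stationarity gives $\mathcal G_1=0$. Hence $H$ has identity diagonal blocks of orders $l-1$, $m-1$, $n-1$, and off-diagonal blocks $-F_\perp^{xy}$, $-F_\perp^{xz}$, $-F_\perp^{yz}$. Apart from semidefiniteness, global optimality imposes nothing further.

**Proposition 3.2.** *Every positive semidefinite matrix with these three identity diagonal blocks is the matrix $H$ at a best rank-$(1,1,1)$ approximation of some $l\times m\times n$ tensor.*

*Proof.* Write the matrix as $V^TV$ with $V=[V_1\ V_2\ V_3]$, so that $V_i^TV_i=I$. Partition $x=(x_0,x')$, and likewise $y$ and $z$. With $u=V_1x'$, $v=V_2y'$, $w=V_3z'$, define

$$\mathcal A\cdot(x,y,z)=z_0(x_0y_0-u^Tv)-w^T(y_0u+x_0v).$$

We have

$$(x_0y_0-u^Tv)^2+\|y_0u+x_0v\|^2=\|x\|^2\|y\|^2-\big(\|u\|^2\|v\|^2-(u^Tv)^2\big).$$

Thus $|\mathcal A\cdot(x,y,z)|\le\|x\|\|y\|\|z\|$. The first coordinate vectors therefore form a global maximum, and there $H=V^TV$. ∎

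*Example 3.3.* For $l=m=n$ and $V_1=V_2=V_3=I$, the nullity of $H$ is $2n-2=2N/3$.

## 4. The dimension of the solution set

**4.1. Dimension—The matrix case.** Let $n=r=1$ and $p=q$. If the singular value $\sigma_p$ is zero, then $\Sigma$ is a point. Otherwise suppose that it occurs $s$ times among the first $p$ singular values and $t$ times among the rest. Then $\Sigma$ is a Grassmann manifold of dimension

$$st\le p(\min(l,m)-p)\le N/2,$$

with equality for the identity matrix. The $2\times2$ blocks in [4, Example 4.6] show that the nullity of $H$ is also $st$. So every flat direction comes from nonuniqueness.

**4.2. Dimension—The rank-(1,1,1) case.** We first show that a continuum of maximizers produces a normed bilinear map.

**Lemma 4.1.** *Let $M$ be a linear map from $\mathbb R^n$ to the symmetric matrices of order $s$, with $u^TM(z)u\le\|z\|\|u\|^2$ for all $z,u$. Suppose that*

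$$W=\{(z,u):\ \|z\|=\|u\|=1,\ M(z)u=u\}$$

*is nonempty and has dimension $d$. Then there are $a,b\ge1$ with $a+b=d+2$, and a smooth $(a-1)$-dimensional submanifold $\mathcal Z$ of the unit sphere, on which $E_z=\ker(I-M(z))$ has dimension $b$. For $z\in\mathcal Z$ and $K=I-M(z)$, the map*

$$\psi:T_z\mathcal Z\times E_z\to E_z^\perp,\qquad \psi(w,u)=\sqrt2\,(K^+)^{1/2}M(w)u,$$

*is normed.*

*Proof.* The set $\mathcal Z_b$ of unit vectors with $\dim E_z=b$ is semialgebraic, and the part of $W$ above it has dimension $\dim\mathcal Z_b+b-1$. Choose $b\ge1$ for which this equals $d$. Let $\mathcal Z\subset\mathcal Z_b$ be a smooth submanifold of the same dimension as $\mathcal Z_b$. The spaces $E_z$ form a smooth bundle over it.

Let $u\in E_z$. The functional $v\mapsto u^TM(v)u$ has norm at most $\|u\|^2$ and takes this value at $z$. Therefore

$$u^TM(v)u=\|u\|^2z^Tv\qquad(v\in\mathbb R^n). \tag{4.1}$$

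Take a curve $z(\theta)$ in $\mathcal Z$ through $z$ with velocity $w$, and a smooth curve $u(\theta)\in E_{z(\theta)}$ through $u$. Differentiating $M(z(\theta))u(\theta)=u(\theta)$ gives

$$Ku'=M(w)u,\qquad Ku''=2M(w)u'+M(z'')u .$$

Multiply the second equation by $u^T$, and use (4.1) and $z^Tz''=-\|w\|^2$. We obtain

$$\|w\|^2\|u\|^2=2u^TM(w)u'=2u'^TKu'=\|\psi(w,u)\|^2. \qquad ∎$$

**Theorem 4.2.** *Let $\Sigma$ be the set of best rank-$(1,1,1)$ approximations of an $l\times m\times n$ tensor. There are integers $1\le a\le n$ and $1\le b\le\min(l,m)$ such that $\dim\Sigma=a+b-2$ and $[a,b,l+m-b]$ is admissible.*

*Proof.* Scale so that $\max_{\|z\|=1}\|A(z)\|_2=1$, and put

$$M(z)=\begin{bmatrix}0&A(z)\\A(z)^T&0\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

The points of $W$ have $u=(x,y)/\sqrt2$, where $x,y,z$ are unit vectors and $\mathcal A\cdot(x,y,z)=1$. Hence $W$ covers $\Sigma$ four times and has the same dimension. Apply Lemma 4.1. The number $b$ is the multiplicity of the singular value 1 of $A(z)$, so $b\le\min(l,m)$.

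For $u\in E_z$ we have $KJu=2Ju$. Thus $Ju\in E_z^\perp$, and

$$\langle Ju,\psi(w,u)\rangle=u^TJM(w)u=0,$$

because $JM(w)$ is skew-symmetric. It follows that $((\lambda,w),u)\mapsto\lambda Ju+\psi(w,u)$ is a normed map from $(\mathbb R\oplus T_z\mathcal Z)\times E_z$ to $E_z^\perp$. ∎

The next lemma is contained in Yiu's work [18]. We include a proof, since it is a second application of Lemma 4.1.

**Lemma 4.3.** *If $[a,b,c]$ is admissible and $a,b\ge1$, then $a+b\le j+\rho(j)$ for some $1\le j\le c$.*

*Proof.* Let $\psi$ be the normed map. For $u=(v,w)\in\mathbb R^s$, $s=a+b$, put

$$\chi(u)=\big(\|v\|^2-\|w\|^2,\ 2\psi(v,w)\big)\in\mathbb R^{c+1}.$$

Then $\|\chi(u)\|=\|u\|^2$. Define $M$ by $u^TM(z)u=z^T\chi(u)$. The set $W$ is the graph of $\chi$ over the unit sphere and has dimension $s-1$.

Lemma 4.1 gives $j=\dim\mathcal Z\le c$, with $\dim E_z=s-j$, and a normed map $\mathbb R^j\times\mathbb R^{s-j}\to\mathbb R^j$. Here $j\ge1$, since $\chi$ is not constant on the sphere. The Hurwitz–Radon theorem gives $s-j\le\rho(j)$. ∎

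**Theorem 4.4.** *For rank $(1,1,1)$, the maximum of $\dim\Sigma$ over all real tensors with $l+m+n-3=N$ is the number $\Delta(N)$ in (1.2). Moreover,*

$$\lfloor N/2\rfloor\le\Delta(N)\le\tfrac12(N+1)+\log_2(N+1).$$

*Proof.* Let $d=\dim\Sigma$. Theorem 4.2 and Lemma 4.3 give a $j$ with $d+2\le j+\rho(j)$ and

$$j\le l+m-b=l+m+a-d-2\le N+1-d.$$

Hence $d\le\Delta(N)$.

Conversely, let $d=\Delta(N)$ be attained at $j$ in (1.2). If $d\ge j-1$, take a $j\times j\times(d+2-j)$ Hurwitz–Radon tensor. Otherwise take the identity matrix of order $d+1$, as a tensor with one slice. In both cases $\dim\Sigma=d$ and the three dimensions sum to at most $N+3$. Adding zero slices does not change $\Sigma$.

The lower estimate follows by taking $j=\lfloor N/2\rfloor+1$. For the upper one, an optimal $j$ satisfies $j\le N+1$ and $2\Delta(N)\le N-1+\rho(j)$. ∎

We next fix the format. Let $\delta(l,m,n)$ be the maximum of $\dim\Sigma$ over $\mathbb R^{l\times m\times n}$. For $l\ge m\ge n$, Theorem 4.2 shows that $\delta=m+n-2$ only if $[n,m,l]$ is admissible, and the tensor of a normed map gives the converse. A formula for all formats would therefore solve the Hurwitz problem. There is a complete answer when one dimension is at most 9.

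**Theorem 4.5.** *Let $h(l,m,n)$ be the largest degree in which the graded ring*

$$R=\mathbb F_2[\xi,\eta,\zeta]/(\xi+\eta+\zeta,\ \xi^l,\ \eta^m,\ \zeta^n)$$

*is nonzero. If $\min(l,m,n)\le9$, then $\delta(l,m,n)=h(l,m,n)$.*

The proof is given in Appendix A. For cubic formats we obtain the following values.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| largest nullity of $H$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| largest $\dim\Sigma$ | 2 | 3 | 6 | 6 | 8 | 11 | 14 | 14 |

The number 9 cannot be increased. Indeed $h(16,16,10)=24$, whereas $\dim\Sigma=24$ would make $[10,16,16]$ admissible, contrary to $\rho(16)=9$.

**4.3. Dimension—General case.** For general ranks, fixing one subspace no longer leaves a singular value problem, so we work with (3.5). All terms there, except $\beta$, involve a number of quadratic forms that depends only on the ranks. The following lemma exploits this. It is proved in Appendix B.

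**Lemma 4.6.** *Let $\Omega$ be a nondegenerate symmetric bilinear form on $\mathbb R^w$ with $t\ge1$ negative eigenvalues. Let $\phi:U\to\mathbb R^w$ be a quadratic map on a finite-dimensional real space, with $\Omega(\phi(u),\phi(u))=0$ for all $u$. Put $k=2\lfloor\log_2w\rfloor+2$. Then, for every $u_0\in U$, there is a subspace $U'\subset\ker\phi_{u_0}$ such that*

$$\dim U'\ge\dim U-w-kt^3,\qquad \operatorname{rank}\phi_u\le3t\quad(u\in U').$$

**Theorem 4.7.** *For all $p,q,r$ there is a constant $C=C(p,q,r)$ such that, for every real third order tensor, the solution set of (1.1) satisfies*

$$\dim\Sigma\le\tfrac12N+C\log(N+2).$$

*Proof.* Let $d=\dim\Sigma$ and $L=\log(N+2)$. Implied constants depend only on $p,q,r$.

For some $(p',q',r')\le(p,q,r)$, the elements of $\Sigma$ of exactly this rank form a set of dimension $d$. They also solve the problem with the smaller ranks, whose parameter $N'$ is at most $N+p^2+q^2+r^2$. We may therefore assume that a smooth $d$-dimensional manifold of maximizers passes through a solution of full rank. Apply Proposition 3.1 there, so that $\dim T_0\ge d-2pqr$.

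*Step 1: a map into a null cone.* On $U=\mathbb R\times T_0$ define the quadratic map

$$\phi(s,\tau)=\Big(\beta+sH^{1/2}\tau^\flat,\ \mathcal R,\ \frac{\mathcal P_x}{\sqrt2},\frac{\mathcal P_y}{\sqrt2},\frac{\mathcal P_z}{\sqrt2},\ \frac{s^2-g_2(\tau^\flat)}2\ ;\ \ \frac{\mathcal P}{\sqrt2},\ \frac{s^2+g_2(\tau^\flat)}2\Big).$$

Let $\Omega$ be the squared norm of the part before the semicolon minus that of the part after it. By (3.5) and

$$2e=\|\mathcal P\|^2-\|\mathcal P_x\|^2-\|\mathcal P_y\|^2-\|\mathcal P_z\|^2,$$

the values of $\phi$ are null vectors. Lemma 4.6 applies with $t=pqr+1$ and $w=\operatorname{rank}H+5pqr+2$.

For $u_0=(1,0)$, the kernel of $\phi_{u_0}$ is given by $s=0$ and $H\tau^\flat=0$. We obtain a subspace $T_1\subset T_0$ with

$$\dim T_1\ge d-\operatorname{rank}H-O(L),$$

such that $\tau^\flat\in\ker H$ and $\operatorname{rank}\beta_\tau\le3t$ for all $\tau\in T_1$.

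*Step 2: counting dimensions.* Apply Lemma 2.1 to the maps $\beta_\tau$, $\tau\in T_1$. This gives a subspace $T_2\subset T_0$ of codimension at most $3t$ and a space $V$ of dimension at most $3t$ with

$$\beta(T_1,T_2)\subset V. \tag{4.2}$$

The codimension of $T_2$ in $\ker H$ is $N-\operatorname{rank}H-d+O(1)$. Since $\tau\mapsto\tau^\flat$ sends $T_1$ into $\ker H$, the space

$$T_3=\{\tau\in T_1\cap T_2:\ \tau^\flat\in T_2\}$$

satisfies $\dim T_3\ge2d-N-O(L)$. It remains to prove that $\dim T_3=O(1)$.

*Step 3: a convexity argument.* Let $\Pi$ be the orthogonal projection on $V$. The quadratic map

$$\pi=(\mathcal P_x,\mathcal P_y,\mathcal P_z,\mathcal R,\Pi\beta)$$

takes values in a space of dimension $\nu\le4pqr+3t$. Suppose that $\dim T_3>3\nu^2$. We use a device familiar from [10]. Choose successively nonzero $\tau_0,\dots,\tau_\nu\in T_3$ with

$$\pi(\tau_i,\tau_j)=\pi(\tau_i,\tau_j^\flat)=0\qquad(i\ne j).$$

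This is possible because each earlier vector imposes at most $3\nu$ linear conditions. There is a nontrivial relation $\sum\lambda_i\pi(\tau_i)=0$, and by (3.1) it has coefficients of both signs. The vectors

$$u=\sum_{\lambda_i>0}\sqrt{\lambda_i}\,\tau_i,\qquad v=\sum_{\lambda_i<0}\sqrt{-\lambda_i}\,\tau_i$$

satisfy $\pi(u)=\pi(v)\ne0$ and $\pi(u,v)=\pi(u,v^\flat)=0$.

For $|\mu|\le1$ consider $\tau(\mu)=\sqrt{1-\mu^2}\,u+\mu v+v^\flat\in T_2$. Then

$$\pi(\tau(\mu))=\pi(v)+\pi(v^\flat)+2\mu\,\pi(v,v^\flat)$$

is affine in $\mu$. By (4.2), $(I-\Pi)\beta(\tau(\mu))=(I-\Pi)\beta(v^\flat)$ is constant. Hence (3.5) shows that $e(\tau(\mu))$ is a convex function of $\mu$.

On the other hand, at $\tau(\mu)$ we have

$$\mathcal P_x=2(1+\mu)\mathcal P_x(v),\qquad \mathcal P_y=2(1-\mu)\mathcal P_y(v),\qquad \mathcal P_z=\mathcal P_z(v).$$

So $e(\tau(\mu))$ is a quadratic polynomial whose coefficient of $\mu^2$ is

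$$-4\langle\mathcal P_x(v),\mathcal P_y(v)\rangle=-4e(v^\flat).$$

Proposition 3.1 gives $e(v)>0$, which forces $v^\flat\ne0$. Since $v^\flat\in T_0$, it also gives $e(v^\flat)>0$. This contradicts convexity. ∎

*Example 4.8.* Take ranks $(p,p,1)$ and an $l\times l\times n$ Hurwitz–Radon tensor, with $l>p$ a power of two and $n=\rho(l)$. Every pair $(Y,z)$ gives a solution, with $X=A(z)Y$. Hence

$$\dim\Sigma=p(l-p)+n-1=\tfrac12N+\tfrac12(n-1)\ge\tfrac12N+\log_2N-O(1).$$

For these ranks neither the factor $\frac12$ nor the order of the second term in Theorem 4.7 can be improved.

## 5. Perturbation theory at a singular Hessian

Let $\mathcal B\in\Sigma$ have full rank. By the analytic splitting lemma there are local coordinates $(u,v)$ in which

$$g=\|u\|^2+g_0(v),\qquad v\in\mathbb R^{\dim\ker H}.$$

Here $g_0\ge0$ is analytic and has zero Hessian at the origin, so $g_0=O(\|v\|^4)$. The local dimension of $\Sigma$ at $\mathcal B$ is at most $\dim\ker H$, with equality exactly when $g_0\equiv0$. We call $\mathcal B$ *semisimple* in that case and *defective* otherwise.

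Semisimplicity is the Morse–Bott condition, whose connection with quadratic growth is well known [14]. In our setting it has the following meaning.

**Proposition 5.1.**

(i) *If all elements of $\Sigma$ have full rank and are semisimple, then every best approximation $\mathcal C$ of $\mathcal A+\mathcal E$ satisfies $\operatorname{dist}(\mathcal C,\Sigma)=O(\|\mathcal E\|)$ as $\mathcal E\to0$.*

(ii) *If some element is defective, then there are $c>0$ and arbitrarily small $\mathcal E\ne0$ such that every best approximation $\mathcal C$ of $\mathcal A+\mathcal E$ satisfies $\operatorname{dist}(\mathcal C,\Sigma)\ge c\|\mathcal E\|^{1/2}$.*

*Proof.* (i) Let $\mathcal C$ be feasible and close to $\mathcal B\in\Sigma$, and let its subspaces have coordinates $\tau$. For some $\gamma>0$,

$$\|\mathcal A-\mathcal C\|^2-\|\mathcal A-\mathcal B\|^2=g(\tau)+\|\mathcal B(\tau)-\mathcal C\|^2\ge\gamma\operatorname{dist}(\mathcal C,\Sigma)^2 .$$

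By compactness this lower bound holds in a neighborhood of $\Sigma$. For small $\mathcal E$ that neighborhood contains every best approximation $\mathcal C$ of $\mathcal A+\mathcal E$. With $\mathcal B\in\Sigma$ nearest to $\mathcal C$, optimality of $\mathcal C$ bounds the left-hand side by $2\langle\mathcal E,\mathcal C-\mathcal B\rangle$. The claim follows.

(ii) Choose a direction $v$ in which the lowest order homogeneous part of $g_0$ is nonzero. Near the origin, $g_0$ has no other zeros in a small cone about this ray. Let $\mathcal B_\theta$ be the projection of $\mathcal A$ with coordinates $(0,\theta v)$. For small $\theta>0$, and constants $c_1,\gamma>0$,

$$\operatorname{dist}(\mathcal B_\theta,\Sigma)\ge2\gamma\theta,\qquad \|\mathcal A-\mathcal B_\theta\|^2-\|\mathcal A-\mathcal B\|^2\le c_1\theta^4 .$$

Put $\epsilon=c_1\theta^2/\gamma^2$ and $\mathcal E=\epsilon(\mathcal B_\theta-\mathcal A)$. Up to a term independent of $\mathcal C$,

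$$\|\mathcal A+\mathcal E-\mathcal C\|^2=(1-\epsilon)\|\mathcal A-\mathcal C\|^2+\epsilon\|\mathcal B_\theta-\mathcal C\|^2 .$$

Comparing a minimizer $\mathcal C$ with $\mathcal B_\theta$ gives $\epsilon\|\mathcal B_\theta-\mathcal C\|^2\le c_1\theta^4$. Thus $\operatorname{dist}(\mathcal C,\Sigma)\ge\gamma\theta$, while $\|\mathcal E\|=O(\theta^2)$. ∎

The dimension bounds now give a test for defectiveness that uses only the Hessian.

**Corollary 5.2.** *A best approximation of full rank is defective if $\dim\ker H$ exceeds the bound in Theorem 4.7. In rank $(1,1,1)$ it is defective if $\dim\ker H>\delta(l,m,n)$, and in particular if $\dim\ker H>\Delta(N)$. The threshold $\Delta(N)$ cannot be lowered for any $N$.*

*Proof.* Only the last statement needs an argument. For a $j\times j\times a$ Hurwitz–Radon tensor, $H$ contains an identity block of order $j-1$. Its nullity is therefore at most $j+a-2$, the dimension of the manifold $\Sigma$. Zero slices add identity blocks to $H$. So all solutions for the extremal tensors in Theorem 4.4 are semisimple, with nullity $\Delta(N)$. ∎

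*Example 5.3.* In Example 3.3 change the block $\mathcal F_\perp^{xyz}$, which does not enter $H$, in any way that preserves global optimality. By Theorem 4.2, $\dim\Sigma=2n-2$ requires $[n,n,n]$ to be admissible. Unless $n\in\{1,2,4,8\}$, the solution is therefore defective for every such choice.

## 6. Conclusion and future work

For real third order tensors and fixed ranks, nonuniqueness accounts for at most half of the degrees of freedom, up to a logarithmic term. The Hessian can be flat in two thirds of them. The Jordan-like behavior noticed in [4] is thus unavoidable once the nullity is large, and in rank $(1,1,1)$ the exact threshold in terms of $N$ is $\Delta(N)$.

We have not determined $\delta(l,m,n)$ in general when all dimensions exceed 9. Nor have we found the best coefficient of $N$ for every triple of ranks, or a useful bound for ranks proportional to the dimensions.

## Appendix A. Proof of Theorem 4.5

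Both $\delta$ and $h$ are symmetric and nondecreasing in their arguments. Assume $l\ge m\ge n$, so that $n\le9$. Note that $\rho(P)\ge\min(P,9)$ when $P$ is a power of two.

**The inequality $\delta\ge h$.** An $l\times m$ submatrix of an orthogonal matrix of order $j$ has norm at most 1, and has the singular value 1 at least $l+m-j$ times. Restricting a Hurwitz–Radon tensor therefore gives

$$\delta(l,m,n)\ge l+m+n-j-2\qquad\text{if } l,m\le j<l+m,\ \ n\le\rho(j). \tag{A.1}$$

We use induction on $l+m+n$. The case $l=1$ is trivial. Otherwise let $P$ be the power of two with $P<l\le2P$.

*Case $m\le P$.* In $R$ we have $\xi^P=\eta^P+\zeta^P=0$. So $h(l,m,n)=h(P,m,n)$, and induction applies.

*Case $n\le P<m$.* Now $\xi^P=\eta^P$ in $R$. The quotient $R/\xi^PR$ vanishes above degree $P+n-2$, and $\xi^PR$ is annihilated by $\xi^{l-P}$, $\eta^{m-P}$, and $\zeta^n$. Hence

$$h(l,m,n)\le P+\max\{n-2,\ h(l-P,m-P,n)\}.$$

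Take $A(z)=A_0(z)\oplus A_1(z)$. Here $A_0$ comes from a $P\times P\times n$ Hurwitz–Radon tensor, and $A_1$ from a tensor attaining $\delta(l-P,m-P,n)$, scaled as in Theorem 4.2. For every unit $z$, the first summand raises the multiplicity of the singular value 1 by $P$. This gives $\delta(l,m,n)\ge P+\max\{n-2,\delta(l-P,m-P,n)\}$, and induction applies.

*Case $P<n$.* Then $P\le8$. Put $Q=2P$. By (A.1),

$$\delta\ge\delta(P,P,P)\ge Q-2,\qquad \delta\ge l+m+n-Q-2.$$

It suffices to show that $h\ge Q-1$ implies $h\le l+m+n-Q-2$.

Let $S=\mathbb F_2[\xi,\eta]/(\xi^Q,\eta^Q)$ and $\zeta=\xi+\eta$, so that also $\zeta^Q=0$. Multiplication gives a perfect pairing $S_i\times S_{2Q-2-i}\to S_{2Q-2}\cong\mathbb F_2$. Since $R_h\neq0$, there is a nonzero $\omega\in S_{2Q-2-h}$ orthogonal to the degree $h$ part of the ideal $(\xi^l,\eta^m,\zeta^n)$. By perfectness, $\omega\xi^l=\omega\eta^m=\omega\zeta^n=0$.

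As $\deg\omega<Q$, the polynomial $\omega$ is divisible by each of $\xi^{Q-l}$, $\eta^{Q-m}$, $\zeta^{Q-n}$, and so by their product. Thus $2Q-2-h\ge3Q-l-m-n$, as required.

**The inequality $\delta\le h$.** Take $a,b$ from the proof of Theorem 4.2. Put $c=l+m-b$ and $d=\dim\Sigma=a+b-2$.

*Case $a=n$.* Regard $\Sigma$ as a compact real algebraic subset of $\mathbb{RP}^{l-1}\times\mathbb{RP}^{m-1}\times\mathbb{RP}^{n-1}$. It has a fundamental class in $H_d(\Sigma;\mathbb F_2)$, the sum of the $d$-simplices of a semialgebraic triangulation [2, section 11.3].

Let $\xi,\eta,\zeta$ be the three hyperplane classes. The trilinear form $\mathcal A$ is a section of the tensor product of the three dual tautological line bundles, and it has no zero on $\Sigma$. So $\xi+\eta+\zeta=0$ on $\Sigma$, and we get a ring homomorphism $R\to H^*(\Sigma;\mathbb F_2)$.

The manifold $\mathcal Z$ is now open in the sphere, and above it $\Sigma$ is a smooth bundle with fiber $\mathbb{RP}^{b-1}$. Fixing $z\in\mathcal Z$ and imposing $b-1$ generic linear equations on $x$ cuts $\Sigma$ transversally in exactly one point. Hence $\xi^{b-1}\zeta^{n-1}$ takes the value 1 on the fundamental class, and $R_d\ne0$.

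*Case $a<n$ and $a+b-c\le2$.* Then

$$2d+4\le a+b+c+2\le l+m+n+1,$$

and also $d\le m+n-2$. Counting generators and relations gives

$$\dim R_d\ge d+1-(d+1-l)_+-(d+1-m)_+-(d+1-n)_+ .$$

According as zero, one, two, or three brackets are positive, the right-hand side equals $d+1$, $n$, $m+n-d-1$, or $l+m+n-2d-2$. All four are positive.

*Case $a<n$ and $a+b-c\ge3$.* Since $c\ge b$, we have $3\le a\le8$. Let $P=4$ if $a\le4$, and $P=8$ otherwise. We claim that some multiple $j$ of $P$ lies in $[b,c]$.

If not, the remainder $c_1$ of $c$ modulo $P$ exceeds $c-b$. For $i<P$ we have $\binom ci\equiv\binom{c_1}i\pmod 2$. Since $\binom{c_1}{c_1}$ is odd, the Hopf–Stiefel condition forces $a\le c_1<P$. It also forces $\binom{c_1}{a-2}$ and $\binom{c_1}{a-1}$ to be even. Rows 3, 6, and 7 of Pascal's triangle have no two consecutive even entries. The only remaining possibility is $a=c_1=5$, where $\binom54$ is odd. This proves the claim.

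Put $l'=\min(l,j)$, $m'=\min(m,j)$, and $b'=l'+m'-j$. Then $b'$ is one of $j$, $m$, $l+m-j$, so $b'\ge b$. In $\mathbb F_2[\xi,\zeta]/(\xi^j,\zeta^a)$ the element $\eta=\xi+\zeta$ satisfies $\eta^P=\xi^P$, and hence $\eta^j=0$. So $\omega=\xi^{j-l'}\eta^{j-m'}$ is annihilated by $\xi^l$, $\eta^m$, and $\zeta^n$, while

$$\omega\,\xi^{b'-1}\zeta^{a-1}=\xi^{j-1}\zeta^{a-1}\ne0 .$$

Therefore $\xi^{b'-1}\zeta^{a-1}\ne0$ in $R$, and $h\ge a+b'-2\ge d$. ∎

## Appendix B. Proof of Lemma 4.6

For subspaces $U'$ of a fixed dimension, the conclusions are closed conditions on $(u_0,U')$. Grassmann manifolds are compact, so it suffices to treat the dense set of $u_0$ for which $\phi_{u_0}$ has maximal rank.

Put $K=\ker\phi_{u_0}$ and $B=\operatorname{range}\phi_{u_0}$. Then $\dim K\ge\dim U-w$, and $\phi(K,U)\subset B$ by Lemma 2.1. Let $B_0=B\cap B^\perp$, with orthogonality taken for $\Omega$. This space is totally isotropic, so $\dim B_0\le t$. The form induced on $\bar B=B/B_0$ is nondegenerate and has at most $t$ negative eigenvalues.

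**A family of skew operators.** Polarizing the hypothesis gives

$$\Omega(\phi(u_1,u_2),\phi(u_3,u_4))+\Omega(\phi(u_1,u_3),\phi(u_2,u_4))+\Omega(\phi(u_1,u_4),\phi(u_2,u_3))=0. \tag{B.1}$$

For $\kappa\in K$, the arguments $(u_0,\kappa,v,v')$ yield

$$\Omega(\phi_{u_0}v,\phi_\kappa v')+\Omega(\phi_{u_0}v',\phi_\kappa v)=0 .$$

If $\phi_{u_0}v\in B_0$, then the first term vanishes for all $v'$, and so $\phi_\kappa v\in B_0$. In particular $\phi(K,K)\subset B_0$. Writing $\bar v$ for the class of $\phi_{u_0}v$ in $\bar B$, we see that

$$S_\kappa\bar v=\phi_\kappa v \pmod{B_0}$$

defines a skew-adjoint operator on $\bar B$, depending linearly on $\kappa$.

The arguments $(\kappa,\kappa,v,v')$ in (B.1) give

$$2\,\Omega(S_\kappa^2\bar v,\bar v')=\Omega(\phi(\kappa,\kappa),\phi(v,v')).$$

Every linear relation among the vectors $\phi(\kappa,\kappa)\in B_0$ thus holds among the operators $S_\kappa^2$. These operators therefore span a space of dimension at most $t$.

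**A large nilpotent subfamily.** For a subspace $K'\subset K$, let $Q(K')$ be the span of the $S_\kappa^2$ with $\kappa\in K'$. Start with $K'=K$. Whenever $K'$ has a subspace of codimension at most $kt^2$ with strictly smaller $Q$, pass to that subspace. The process stops after at most $t$ steps, at a space $U'$ of codimension at most $kt^3$ in $K$.

We claim that every $Z\in Q(U')$ is nilpotent. Let $t'=\dim Q(U')$, which we may assume positive. Choose successively operators $S_{ai}$ from the family over $U'$, for $1\le a\le k$ and $1\le i\le t'$, such that:

- operators with different index pairs anticommute;
- for each $a$, the squares $S_{a1}^2,\dots,S_{at'}^2$ form a basis of $Q(U')$.

This can be done. Anticommutators lie in $Q(U')$, so each earlier operator imposes at most $t$ linear conditions, and there are at most $kt^2$ conditions in all. By the choice of $U'$, the squares on the remaining subspace still span $Q(U')$.

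For each $a$ write $Z=\sum_i\lambda_{ai}S_{ai}^2$, and put $\Gamma_a=\sum_i\sqrt{\lambda_{ai}}\,S_{ai}$ on the complexification of $\bar B$. The $\Gamma_a$ anticommute and satisfy $\Gamma_a^2=Z$, so they commute with $Z$.

Suppose that $Z$ has a nonzero eigenvalue. On its generalized eigenspace the $\Gamma_a$ are invertible. Conjugation by $\Gamma_a$ multiplies the ordered product $\prod_{b\in I}\Gamma_b$ by $(-1)^{|I\setminus\{a\}|}$. As $k$ is even, distinct subsets $I$ have distinct sign patterns. The $2^k$ products are therefore linearly independent, and $2^k\le w^2$. This contradicts the choice of $k$ and proves the claim. In particular, $S_\kappa$ is nilpotent for every $\kappa\in U'$.

**The rank bound.** A nilpotent skew-adjoint operator $S$, for a nondegenerate form with $\nu$ negative eigenvalues, has rank at most $2\nu$. Indeed, if $S\ne0$, choose a nonzero $v\in\ker S\cap\operatorname{range}S$. It is isotropic, so $\nu\ge1$. The form on $v^\perp/\mathbb Rv$ has $\nu-1$ negative eigenvalues. The operator induced there is nilpotent and skew-adjoint, and its rank is at least $\operatorname{rank}S-2$. Induction gives the bound.

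Consequently, for $\kappa\in U'$,

$$\operatorname{rank}\phi_\kappa\le\operatorname{rank}S_\kappa+\dim B_0\le3t. \qquad ∎$$
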